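# Nonparametric Factor Analysis with n + 1 Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying $n$ nonparametric latent variables from unrestricted distributional changes has so far required $2n+1$ environments, both in nonlinear independent component analysis and in the noisy factor model of Zheng et al. (2025). We show that the threshold is $n+1$. Under a first-order rank condition on the changes, $n+1$ environments identify the latent dimension and every latent component for almost every choice of base densities. With $n\ge2$ latent variables and at most $n$ environments, no model is identifiable. We also give a checkable criterion, with no exceptional set, that contains the usual variability condition and needs only $n+3$ environments. Carrying these results to noisy data requires a correction. We show by counterexample that injectivity of the measurement operators does not identify a continuous latent variable, and we supply an additional condition that is necessary and sufficient.

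## 1 Introduction

Many quantities of scientific interest are seen only through nonlinear and noisy measurements. A single distribution of such measurements cannot determine the underlying factors, even if they are independent (Hyvärinen and Pajunen, 1999). Data from several environments can. Since each environment may be a separate experiment or population, it matters how many are needed.

For $n$ conditionally independent factors with unrestricted densities, the best count we know is the $2n+1$ of Hyvärinen et al. (2019), also used by Kong et al. (2022). In that setting, $n+1$ environments were known to identify the subspace of changing factors (Sun et al., 2024). Smaller counts for individual components restrict the model class. Examples are exponential families with one modulated statistic per factor (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020), interventions on known targets (Liang et al., 2023), and triangular monotone mixing (Montagna and Locatello, 2026).

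General noise adds a second difficulty. Zheng et al. (2025) use three conditionally independent measurements and the spectral argument of Hu and Schennach (2008) to reduce the ambiguity to an invertible map. Their Theorem 4 then separates the components with $2n+1$ environments. Later work relaxes the injectivity of the measurements (Hu, 2025) or their conditional independence (Li et al., 2026).

We improve that theorem to the optimal number of environments. Our main result removes all second derivatives from the variability condition and shows that $n+1$ environments generically suffice (Theorem 3). The competing model is nonparametric, may have another dimension, and may differ from the truth by a merely measurable map. We prove a matching lower bound (Theorem 4) and a criterion without genericity for $n+3$ environments (Theorem 5). All three also apply to noiseless nonlinear independent component analysis (ICA). For noisy data, we show that the reduction to an invertible map is false under its stated assumptions (Theorem 1), and we repair it (Theorem 2).

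## 2 Preliminary

The observations are generated by
$$X=f(Z,\epsilon),\qquad Z\in\mathbb R^n,$$
where $\epsilon$ may depend on $Z$ and $f$ need not be invertible. An observed label $U$, taken uniform on $\{0,\dots,k\}$, indexes $k+1$ environments. The law of $X$ given $(Z,U)$ does not depend on $U$. Given $U=u$, the latent vector has law $P_u$ with density
$$p_u(z)=\prod_{i=1}^n p_{i,u}(z_i),$$
where every $p_{i,u}$ is positive and smooth ($C^\infty$) on $\mathbb R$. We call $p=(p_0,\dots,p_k)$ a *latent family*.

A competing model has the same form, carries hats, and has its own dimension $\hat n\ge1$. Two models are *observationally equivalent* if they give the same law to $(X,U)$.

**Definition 1.** A *relabeling* from $\hat p$ to $p$ is a Borel map $g:\mathbb R^{\hat n}\to\mathbb R^n$ that is injective outside a null set and sends $\hat P_u$ to $P_u$ for every $u$. Two models are *isomorphic* if, for some relabeling $g$, the competing law of $(X,U,g(\hat Z))$ is the true law of $(X,U,Z)$.

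Isomorphism is the precise meaning of recovering $Z$ up to an invertible map. It holds whenever the two models can be realized with the same observations and with $\hat Z$ an invertible function of $Z$.

**Definition 2.** A relabeling is *component-wise* if $\hat n=n$ and
$$g_{\pi(a)}(\hat z)=h_a(\hat z_a)\quad\text{a.e.},\qquad a=1,\dots,n,$$
for a permutation $\pi$ and functions $h_a$ that are injective outside null sets. A family $p$ is *rigid* if every relabeling from every latent family $\hat p$ to $p$ is component-wise.

**Technical Notations.** We write $J_G$ for the Jacobian of $G$. The changes across environments are recorded by the curves $\gamma_i:\mathbb R\to\mathbb R^k$ and their sum:
$$\gamma_i(s)=\Big(\log\frac{p_{i,u}(s)}{p_{i,0}(s)}\Big)_{u=1}^k,\qquad \Phi(z)=\sum_{i=1}^n\gamma_i(z_i).$$
Thus $p_u=e^{\Phi_u}p_0$. We use the Lusin–Souslin theorem: an injective Borel map between standard Borel spaces sends Borel sets to Borel sets, and so has a Borel inverse on its image (Kechris, 1995, §15.A).

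## 3 Identifiability Theory

Section 3.1 determines when observational equivalence implies isomorphism. Section 3.2 determines when the isomorphism must be component-wise. If $X=f(Z)$ and both mixing functions are injective and Borel, the first step is automatic, with $g=f^{-1}\circ\hat f$.

### 3.1 Distribution Identifiability

We begin with three conditions on the measurements.

**Assumption 1.** $X=(X_A,X_B,X_C)$, and the three views are conditionally independent given $Z$. The view $X_C$ may be empty.

**Assumption 2.** For $v\in\{A,B\}$ and square-integrable $\psi(Z)$, the equation $\mathbb E[\psi(Z)\mid X_v]=0$ implies $\psi(Z)=0$ almost surely.

**Assumption 3.** With $W=(X_C,U)$, distinct values of $z$ give distinct laws of $W$ given $Z=z$.

Assumption 2 is completeness, the $L^2$ form of operator injectivity. Assumption 3 lets the label assist the third view. If $\Phi$ is injective, $U$ alone satisfies it and two views are enough.

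Zheng et al. (2025) assume bounded densities, separation of points by $X_C$, and injectivity of $L_{X_A|Z}$ and $L_{X_B|X_A}$ on bounded integrable functions, where $(L_{V|S}h)(v)=\int p(v|s)h(s)\,ds$. Neither their list nor Assumptions 1–3 suffices. Below, $\varphi$ is the standard normal density in the appropriate dimension, and $F$ applies the standard normal distribution function to each coordinate.

**Theorem 1.** *Let $p_u=\varphi\cdot(q_u\circ F)$ and $\hat p_u=\varphi\cdot(\hat q_u\circ F)$ be latent families of any dimensions. Suppose that $q_0,\dots,q_k$ are linearly independent polynomials, and so are $\hat q_0,\dots,\hat q_k$. Each family can be given three conditionally independent views in $[0,1]$, with continuous conditional densities taking values in $[\frac12,\frac32]$, such that:*

*i. In each model, all operators $L_{X_v|Z}$ and $L_{X_w|X_v}$, $v\ne w$, are injective on $L^1$, and every view separates the values of $Z$.*

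*ii. The two models are observationally equivalent but not isomorphic.*

*If $k=0$, $n=\hat n=1$ and $q_0=\hat q_0=1$, one can also arrange that a single functional $M$ satisfies $M[p_{X_A|Z}(\cdot|z)]=z$ in both models.*

Appendix B.1 gives the construction. The case $k=0$ contradicts Theorem 2 of Zheng et al. (2025). The last clause contradicts the Hu–Schennach theorem in the form quoted as their Theorem 1.

For their Theorem 4, take $k=2n$ and $\hat q=q$, with $q_0=1$, $q_{2i-1}\propto1+t_i$ and $q_{2i}\propto(2+t_i)^2$. Their variability condition holds everywhere, because $1/(1+t)$ and $2/(2+t)$ have nonvanishing Wronskian. The models are nevertheless not isomorphic.

The gap in their proof is the assertion that $L_{X_A|Z}\Lambda L_{X_A|Z}^{-1}$ is bounded, where $\Lambda$ multiplies by a bounded density. An injective operator can have an unbounded inverse, so the uniqueness theorem for bounded spectral operators need not apply. Li et al. (2026) assume bounded inverses. The following condition permits unbounded ones.

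For square-integrable $b(X_B)$, put $(Bb)(z)=\mathbb E[b(X_B)\mid Z=z]$, and define $\hat B$ likewise. By Assumption 3 there are countably many bounded functions $\tau_j$ for which
$$c=(c_j),\qquad c_j(z)=\mathbb E[\tau_j(W)\mid Z=z],$$
is injective. Indicators of a countable generating algebra are one choice.

**Assumption 4 (Stability).** For some such $c$ and every monomial $c^\alpha$ in finitely many coordinates, there are functions $b_r$ with $Bb_r\to c^\alpha$ in $L^2$ and $\sup_r\|\hat Bb_r\|_2<\infty$.

**Theorem 2.** *Two observationally equivalent models satisfying Assumptions 1–3 are isomorphic if and only if Assumption 4 holds. Each of the following implies Assumption 4:*

*i. (Unbiased estimation) In the true model, every $c^\alpha$ lies in the range of $B$.*

*ii. (Repeated measurements) In each model, $X_A$ and $X_B$ have the same conditional law given the latent vector.*

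*iii. (Comparable smoothing) For some $K<\infty$, $\|\hat Bb\|_2\le K\|Bb\|_2$ for all $b$.*

See Appendix B.2 for the proof, which does not require the measurements to have densities.

Case i places no further restriction on the competitor. For example, let $X_B=\chi(Z+\epsilon_B)$, where $\chi$ is injective and $\epsilon_B$ is independent of $Z$ with independent standard Laplace coordinates. If each $c_j$ has bounded derivatives of every order, then $b=[\prod_i(1-\partial_i^2)c^\alpha]\circ\chi^{-1}$ satisfies $Bb=c^\alpha$. Such estimators are analogous to the bridge functions of Miao et al. (2018).

Case ii allows any complete noise mechanism, including nonadditive noise that depends on $Z$. It parallels the use of repeated measurements in finite mixtures (Bonhomme et al., 2016). Case iii resembles the link conditions of Chen and Reiss (2011).

### 3.2 Identifiability of Latent Variables

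In our notation, the distributional variability of Hyvärinen et al. (2019) and Zheng et al. (2025) says that the $2n$ vectors $\gamma_i'(z_i),\gamma_i''(z_i)$ are linearly independent. We keep only the first derivatives.

**Assumption 5 (First-Order Variability).** For almost every $z$, the vectors $\gamma_1'(z_1),\dots,\gamma_n'(z_n)$ are linearly independent.

This can hold with $k=n$. It cannot imply rigidity without exception: unit-variance Gaussians with means $0,e_1,\dots,e_n$ satisfy it and remain products after rotation.

To show that such exceptions are rare, we perturb the base densities while keeping the changes fixed. For a tuple $\theta=(\theta_1,\dots,\theta_n)$ of polynomials of degree less than $d$, viewed as a point of $\mathbb R^{nd}$, set
$$p^\theta_{i,u}(s)\ \propto\ p_{i,u}(s)\exp\{\theta_i(\tanh s)\}.$$
This changes each $\gamma_i$ only by an additive constant.

**Theorem 3.** *Let $p$ be any latent family satisfying Assumption 5, and let $d\ge(2n+4)^2$. Then $p^\theta$ is rigid for Lebesgue-almost every $\theta\in\mathbb R^{nd}$.*

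See Appendix B.3 for the proof. The parameter $\theta$ only serves to define "almost every". The starting family is nonparametric, and the competitor ranges over all latent families. Since $p_u^\theta/p_u\to1$ uniformly as $\theta\to0$, every family satisfying Assumption 5 has rigid families arbitrarily close to it.

The usual proof subtracts one environment from the others to cancel the Jacobian determinant, and never uses the equation containing that determinant again. We use that equation. The density ratios determine the relabeling locally, and the change-of-variables formula then forces certain matrices built from the true densities to have rank at most two. If the relabeling mixes two coordinates, an $N\times N$ matrix of this kind involves one base density at $N^2$ distinct points. Those points have only $O(nN)$ degrees of freedom, so for large $N$ the rank constraint generically fails.

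The rank condition is essentially necessary.

**Theorem 4.** *Let $n\ge2$. If $\operatorname{rank}J_\Phi<n$ throughout a nonempty open set, some bijective relabeling from $p$ to itself is not component-wise. It can be chosen to be a smooth diffeomorphism in either of these cases:*

*i. The rank is at most $n-2$ on that set.*

*ii. $k=n-1$, and $\Phi$ has a nonempty compact level set on which $J_\Phi$ has rank $n-1$.*

The proof, in Appendix B.4, adapts the measure-preserving constructions of Hyvärinen and Pajunen (1999) and Liang et al. (2023) to the level sets of $\Phi$. For real-analytic $\gamma_i$, Theorems 3 and 4 form a dichotomy. If $J_\Phi$ has rank $n$ at one point, almost every $p^\theta$ is rigid. Otherwise none is.

Combining the two stages gives the threshold for noisy observations.

**Corollary 1.** *Let the true latent family be $p^\theta$, where $p$ satisfies Assumption 5 and $\theta$ lies outside the null set of Theorem 3. Under Assumptions 1–4, observational equivalence implies that $\hat n=n$ and that the models are isomorphic through a component-wise map.*

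*Conversely, if $n\ge2$ and there are at most $n$ environments, every model satisfying Assumptions 1–3 has an observationally equivalent competitor for which Assumptions 1–4 hold and this conclusion fails.*

Appendix B.5 contains the short proof. The null set does not depend on the mixing function, the noise, or the competitor.

Theorem 3 does not certify a prescribed family. With two more environments, a finite list of determinants can do so.

**Theorem 5.** *Let $n\ge2$. Suppose that, on a dense set of $z$, the $n+2$ vectors*
$$\gamma_1'(z_1),\dots,\gamma_n'(z_n),\ \gamma_i''(z_i),\ \gamma_j''(z_j)$$
*are linearly independent for every $i\ne j$. Then every relabeling to $p$ that is a $C^2$ diffeomorphism of $\mathbb R^n$ is component-wise.*

The proof, in Appendix B.6, combines the differentiation argument of Hyvärinen et al. (2019) with the uniqueness criterion for joint diagonalization (Afsari, 2008). The earlier proofs also treat the relabeling as a diffeomorphism. Their condition implies ours, which needs only $n+3$ environments.

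For example, Gaussian factors have $\gamma_i(s)=\alpha_is^2+\beta_is+\text{const}$, where $\alpha_i$ and $\beta_i$ collect differences of natural parameters. When $k=n+2$, each determinant is a polynomial in $z$ whose value at $0$ is $4\det(\beta_1,\dots,\beta_n,\alpha_i,\alpha_j)$. The criterion therefore holds for almost every choice of means and variances.

## 4 Conclusion

For $n\ge2$ conditionally independent nonparametric factors, $n+1$ environments are necessary and generically sufficient for component-wise identification. The same threshold holds under general noise with a stability condition that cannot be omitted.

Some questions remain. If competitors are restricted to diffeomorphisms, Theorem 4 excludes all families with $n-1$ environments but only some with $n$, and we do not classify the rest. We have not treated identification through structural sparsity. Our results concern population distributions and give no estimation rates.

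## References

Afsari, B. (2008). Sensitivity analysis for the problem of matrix joint diagonalization. *SIAM J. Matrix Anal. Appl.* 30.

Bonhomme, S., Jochmans, K., and Robin, J.-M. (2016). Non-parametric estimation of finite mixtures from repeated measurements. *J. R. Stat. Soc. B* 78.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Erdős, P. and Straus, E. G. (1953). On linear independence of sequences in a Banach space. *Pacific J. Math.* 3.

Hu, Y. (2025). Identification of multivariate measurement error models. arXiv:2512.02970.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Hyvärinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.

Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12.

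Hyvärinen, A., Sasaki, H., and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.

Kong, L. et al. (2022). Partial disentanglement for domain adaptation. *ICML*.

Li, Y., Zheng, Y., Chen, Z., Zhang, K., and Huang, H. (2026). Towards identifiable representations under misspecified structure. arXiv:2609.33273.

Liang, W. et al. (2023). Causal component analysis. *NeurIPS*. arXiv:2305.17225.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Montagna, F. and Locatello, F. (2026). Causal learning with the invariance principle. arXiv:2605.13589.

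Sauer, T., Yorke, J. A., and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.

Sun, B., Ng, I., Chen, G., Shen, Y., Ho, Q., and Zhang, K. (2024). Continual learning of nonlinear independent representations. arXiv:2408.05788.

Zheng, Y., Liu, Y., Yao, J., Hu, Y., and Zhang, K. (2025). Nonparametric factor analysis and beyond. *AISTATS*. arXiv:2503.16865.

## Appendix A: Summary of Notation

| Symbol | Meaning |
|---|---|
| $n$, $k+1$ | Numbers of latent variables and environments |
| $p_u$, $P_u$ | Latent density and law in environment $u$ |
| $\gamma_i$, $\Phi$ | Log-density ratios of one factor and of the latent vector |
| $W$ | The pair $(X_C,U)$ |
| $B$ | The operator $b\mapsto\mathbb E[b(X_B)\mid Z]$ |
| $g$ | Relabeling from competing to true latent values |

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Work in the coordinates $t=F(z)$. The latent densities become $q_u$ and $\hat q_u$ on unit cubes. All norms in this proof are supremum norms.

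**Step 1: matching moments.** For each view $v$ we construct polynomials $a^v_0,a^v_1,\dots$ on the first cube and $\hat a^v_0,\hat a^v_1,\dots$ on the second, starting with $a_0^v=\hat a_0^v=1$. We maintain two properties for the indices defined so far:

(a) $\int q_u\,a^A_ia^B_ja^C_l=\int\hat q_u\,\hat a^A_i\hat a^B_j\hat a^C_l$ for all $u,i,j,l$.

(b) The products $q_ua^A_ia^B_ja^C_l$ are linearly independent, and so are their hatted versions.

Both hold initially. Call a polynomial *high* if its degree exceeds that of every current product on its cube. High polynomials are dense in the continuous functions, since one can add a small multiple of a large power of $t_1$ to any polynomial.

Append a high polynomial $a$ to one view, say $A$. A linear relation among the enlarged set of products reads $ar+s=0$, where $r$ is a combination of the $q_ua^B_ja^C_l$ and $s$ is a combination of old products. Comparing degrees gives $r=0$, and hence $s=0$. All coefficients vanish by (b), so (b) persists.

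Property (a) prescribes the finitely many integrals $\int\hat a\,\hat q_u\hat a^B_j\hat a^C_l$ of the partner $\hat a$. By (b), these are linearly independent functionals on polynomials. The solutions therefore form a nonempty affine space of finite codimension. It contains high polynomials of arbitrarily large norm, and appending one preserves (a) and (b). The same step works with the two cubes exchanged.

First use this step to obtain $\|\hat a^C_1\|>\|a^C_1\|$. Then enumerate all choices of a cube, a view, a polynomial with rational coefficients, and a tolerance $1/m$. For each choice, append a high polynomial within that tolerance of the target, together with a partner. Each of the six resulting sequences is linearly independent and dense in the continuous functions on its cube.

**Step 2: choosing weights.** We use rapidly decreasing weights, following Erdős and Straus (1953). Put $\varepsilon_0=1$. For each of the six sequences write $\rho_j=\varepsilon_ja_j$ and
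$$\delta_m=\min\Big\{\Big\|\sum_{j=0}^m\beta_j\rho_j\Big\|:\ \max_{j\le m}|\beta_j|=1\Big\}>0.$$
Recursively choose $\varepsilon_j>0$, common to all six sequences, so that $\|\rho_j\|\le2^{-j-2}\min_{m<j}\delta_m$. Then $\sum_{j\ge1}\|\rho_j\|\le\frac14$.

If $\beta$ is bounded and $\sum_j\beta_j\rho_j=0$, then for every $m$,
$$\delta_m\max_{j\le m}|\beta_j|\le\Big\|\sum_{j>m}\beta_j\rho_j\Big\|\le2^{-m-2}\delta_m\|\beta\|.$$
Letting $m\to\infty$ gives $\beta=0$.

**Step 3: the measurements.** Let $e_0=1$ and $e_j(x)=\sqrt2\cos(\pi jx)$. Define
$$\kappa_v(x|t)=\sum_{j\ge0}\varepsilon_j\,a^v_j(t)\,e_j(x),\qquad x\in[0,1],$$
and define $\hat\kappa_v$ likewise. These are continuous probability densities within $\sqrt2/4$ of $1$. Expanding the product of the three absolutely convergent series and using (a) shows that $X$ has the same density in both models, in every environment.

Suppose a finite signed measure $\nu$ satisfies $\int\kappa_v(x|t)\,\nu(dt)=0$ for almost every $x$. Integrating against $e_j$ shows that $\nu$ annihilates every $a^v_j$, so $\nu=0$. This proves injectivity of $L_{X_v|Z}$ and completeness. Taking a difference of point masses proves separation of points.

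Suppose next that $h\in L^1[0,1]$ satisfies $\int\kappa_v(x|t)h(x)\,dx=0$ for almost every $t$, and hence for every $t$. Its cosine coefficients are bounded, so they vanish by Step 2, and $h=0$. By Bayes' rule, $L_{X_w|X_v}$ is the composition of division by $p_{X_v}$, this injective operator, multiplication by the positive latent density, and $L_{X_w|Z}$. It is therefore injective, in each environment and in the pooled population. The same arguments apply to the hatted model.

An isomorphism would preserve the essential supremum of $|\mathbb E[e_1(X_C)\mid Z]|$. Its values in the two models are $\varepsilon_1\|a_1^C\|$ and $\varepsilon_1\|\hat a_1^C\|$, which differ.

For the last clause, begin Step 1 by setting $a_1^A=\hat a_1^A=t$, which respects (a) and (b). Then $M[\kappa]=F^{-1}\big(\varepsilon_1^{-1}\int e_1\kappa\big)$ works in both models. ∎

### B.2 Proof of Theorem 2

In each model, $X_A$, $X_B$ and $W$ are conditionally independent given the latent vector. Put $\hat c_j(\hat z)=\hat{\mathbb E}[\tau_j(W)\mid\hat Z=\hat z]$.

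**Sufficiency.** Fix $\alpha$ and take $b_r$ from Assumption 4. A subsequence of $\hat Bb_r$ converges weakly in $L^2$ to some $\psi_\alpha$. For bounded $a$ and $\tau$, the expectation of $a(X_A)\tau(W)b_r(X_B)$ is the same in both models. Conditioning on the latent vector and passing to the limit gives
$$\mathbb E[a(X_A)\tau(W)c^\alpha(Z)]=\hat{\mathbb E}[a(X_A)\tau(W)\psi_\alpha(\hat Z)].\tag{1}$$

Taking $\alpha=0$ and $\tau=1$, completeness of $X_A$ in the competing model gives $\psi_0=1$.

Let $\alpha'$ be $\alpha$ with its $j$-th entry increased by one. By conditional independence, the left side of (1) is the same for $(\alpha,\tau_j)$ and $(\alpha',1)$. Hence
$$\hat{\mathbb E}\big[a(X_A)\,(\hat c_j\psi_\alpha-\psi_{\alpha'})(\hat Z)\big]=0\quad\text{for all bounded }a.$$
Completeness gives $\psi_{\alpha'}=\hat c_j\psi_\alpha$. By induction, $\psi_\alpha=\hat c^\alpha$.

Both $c$ and $\hat c$ take values in a countable product of compact intervals, on which polynomials are dense in the continuous functions. So (1) shows that $(X_A,W,c(Z))$ and $(X_A,W,\hat c(\hat Z))$ have the same law. Since $c$ is injective, $g=c^{-1}\circ\hat c$ is Borel and defined almost everywhere, and
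$$(X_A,W,g(\hat Z))\overset{d}{=}(X_A,W,Z).\tag{2}$$

Let $Y$ be $X_B$ or $W$. For bounded $\phi$, put $\bar\phi(z)=\mathbb E[\phi(Y)\mid Z=z]$. Observational equivalence and (2) give
$$\hat{\mathbb E}[a(X_A)\phi(Y)]=\mathbb E[a(X_A)\bar\phi(Z)]=\hat{\mathbb E}[a(X_A)\bar\phi(g(\hat Z))].$$
By completeness, $\hat{\mathbb E}[\phi(Y)\mid\hat Z]=\bar\phi(g(\hat Z))$. Using countably many $\phi$, we find that for almost every $\hat z$, the conditional law of $Y$ at $\hat z$ is the true conditional law at $g(\hat z)$.

For $Y=W$, Assumption 3 in the competing model now makes $g$ injective outside a null set. Conditioning on $\hat Z$ is thus the same as conditioning on $g(\hat Z)$, so (2) also matches the conditional laws of $X_A$. Conditional independence gives the isomorphism.

**The three cases and necessity.** In case i, take a constant sequence $b_r$. Completeness of $X_B$ says that the adjoint of $B$ is injective, so $B$ has dense range. Hence case iii implies Assumption 4. In case ii,
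$$\|Bb\|_2^2=\mathbb E[b(X_A)b(X_B)]=\|\hat Bb\|_2^2,$$
so case iii holds with $K=1$. Finally, isomorphic models satisfy $\hat Bb=(Bb)\circ g$, which again gives case iii. ∎

### B.3 Proof of Theorem 3

Let $g$ be any relabeling, injective on a Borel set $\Omega$ of full measure. For Borel $E\subset\Omega$,
$$\hat P_u(E)=P_u(g(E))=\int_Ee^{\Phi_u\circ g}\,d\hat P_0.$$
So $E$ is null exactly when $g(E)$ is null. After removing a null set from $\Omega$, we also have
$$\Phi\circ g=\hat\Phi\quad\text{on }\Omega.\tag{3}$$

We isolate two conditions on the true family. Put $N=2n+4$. For $S\subset\{1,\dots,k\}$ with $|S|=n$, let $\Phi_S$ consist of the corresponding coordinates of $\Phi$, and set
$$\Delta_S=\det J_{\Phi_S},\qquad\sigma_S=|\Delta_S|/p_0.$$
An *$S$-grid* is an array $(z^{jl})_{j,l=1}^N$ of points in $\{\Delta_S\ne0\}$ such that:

- $\Phi_S(z^{jl})=x_j+y_l$ for some vectors $x_j,y_l\in\mathbb R^n$;
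- for some $i$, the $N^2$ numbers $z_i^{jl}$ are distinct.

Where $\gamma_i'\ne0$, define
$$\lambda_i=|\gamma_i'|,\qquad D_i=\lambda_i^{-1}\frac d{ds},\qquad\ell_i=\log\frac{p_{i,0}}{\lambda_i},\qquad I_i=(D_i^2\ell_i,\ D_i^4\ell_i,\ D_i^6\ell_i).$$

The two conditions are:

**(R1)** For every $S$ and every $S$-grid, the matrix $(\sigma_S(z^{jl}))_{j,l}$ has rank at least three.

**(R2)** The map $(i,s)\mapsto I_i(s)$ is injective on $\{(i,s):\gamma_i'(s)\ne0\}$.

The theorem follows from the next two lemmas.

**Lemma 1.** *Assumption 5, (R1) and (R2) imply rigidity.*

*Proof.* We repeatedly use the fact that two smooth functions agreeing almost everywhere on a measurable set have equal gradients almost everywhere on it. Indeed, the zeros of their difference at which its gradient is nonzero form a hypersurface, which is null.

**Step 1: smooth pieces and dimension.** By Assumption 5, almost all of $\mathbb R^n$ is covered by countably many open sets $V$ on each of which some $\Phi_S$ is a diffeomorphism onto an open set. The map
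$$G=(\Phi_S|_V)^{-1}\circ\hat\Phi_S$$
is smooth on the open set $\hat\Phi_S^{-1}(\Phi_S(V))$. By (3), it equals $g$ on $E=\Omega\cap g^{-1}(V)$. These sets $E$ cover almost all of $\mathbb R^{\hat n}$.

By Sard's theorem, the points where $\operatorname{rank}J_G<n$ have null image, so they meet $E$ in a null set. Thus $\hat n\ge n$, and $G$ is a submersion at almost every point of $E$. If $\hat n>n$, then near each such point $G$ is a projection in suitable coordinates. By Fubini's theorem, a Borel set on which this projection is injective is null. Every $E$ would then be null, which is impossible. Hence $\hat n=n$.

Subdividing countably and discarding null sets, we may assume that $E$ lies in a bounded open box $Q$ on which $G$ is a diffeomorphism. Change of variables on Borel subsets of $E$ gives
$$\hat p_0=(p_0\circ G)\,|\det J_G|\quad\text{a.e. on }E.\tag{4}$$
On $Q$, the function $\hat\Delta_S=(\Delta_S\circ G)\det J_G$ is nonzero and therefore has constant sign. So, with a fixed sign,
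$$\sigma_S\circ G=\pm\hat\Delta_S/\hat p_0\quad\text{a.e. on }E.\tag{5}$$

**Step 2: no local mixing.** Suppose that, for some $i$ and $a\ne b$, both $\partial_aG_i$ and $\partial_bG_i$ are nonzero on a subset of $E$ of positive measure. Shrink $Q$ so that they are nonzero throughout $Q$ while $E\cap Q$ keeps positive measure.

By Fubini's theorem, we can fix the other $n-2$ coordinates so that (5) holds on a set $T$ of pairs $(s,t)=(\hat z_a,\hat z_b)$ of positive area. Let $\eta>0$ be the fraction of the rectangular slice of $Q$ occupied by $T$.

Draw $s_1,\dots,s_N$ and $t_1,\dots,t_N$ independently and uniformly from the two sides of this rectangle. Two applications of Jensen's inequality give
$$\Pr\{(s_j,t_l)\in T\ \forall j,l\}\ \ge\ \Pr\{(s_j,t_1)\in T\ \forall j\}^N\ \ge\ \eta^{N^2}>0.$$
Since $G_i$ is strictly monotone in each of $s$ and $t$, the $N^2$ values $G_i(s_j,t_l)$ are almost surely distinct. Choose a draw with both properties and put $z^{jl}=G(s_j,t_l)$. This is an $S$-grid, because $\Phi_S\circ G=\hat\Phi_S$ is a sum of functions of single coordinates.

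In the determinant $\hat\Delta_S(s_j,t_l)$, column $a$ depends only on $j$ and column $b$ only on $l$. The other $n-2$ columns are fixed and independent. The determinant is a bilinear form on the two-dimensional quotient by their span, so the matrix $(\hat\Delta_S(s_j,t_l))$ has rank at most two. Dividing by the product density $\hat p_0$ only rescales rows and columns. By (5), this contradicts (R1).

Thus, almost everywhere on $E$, each row of the invertible matrix $J_G$ has exactly one nonzero entry.

**Step 3: joining the pieces.** Split $E$ into finitely many sets on which the nonzero entries are $\partial_aG_{\pi(a)}$, for a fixed permutation $\pi$ and with fixed signs $\xi_a$. The following identities hold almost everywhere on such a set.

Differentiating (3) gives $\hat\gamma_a'(\hat z_a)=\gamma'_{\pi(a)}(G_{\pi(a)})\,\partial_aG_{\pi(a)}$. Therefore
$$\partial_aG_{\pi(a)}=\xi_a\,\frac{\hat\lambda_a(\hat z_a)}{\lambda_{\pi(a)}(G_{\pi(a)})}.$$
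The numerator and denominator are positive and smooth on $Q$, because $\hat\Delta_S$ and $\Delta_S\circ G$ do not vanish there. Substituting into (4) gives
$$\sum_a\hat\ell_a(\hat z_a)=\sum_i\ell_i(G_i).$$
Applying $\hat\lambda_a^{-1}\partial_a$ repeatedly, we obtain
$$(\hat D_a^r\hat\ell_a)(\hat z_a)=\xi_a^r\,(D^r_{\pi(a)}\ell_{\pi(a)})(G_{\pi(a)}),\qquad r\ge1.$$

The signs disappear for even $r$. So for almost every $\hat z\in\mathbb R^n$ there is a permutation $\pi_{\hat z}$ such that
$$\hat I_a(\hat z_a)=I_{\pi_{\hat z}(a)}\big(g_{\pi_{\hat z}(a)}(\hat z)\big)\quad\text{for every }a.$$
The left side depends only on $\hat z_a$. By (R2), there are Borel functions $\iota_a,h_a$ with
$$\pi_{\hat z}(a)=\iota_a(\hat z_a),\qquad g_{\pi_{\hat z}(a)}(\hat z)=h_a(\hat z_a)\quad\text{a.e.}$$

Under $\hat P_0$, the variables $\iota_a(\hat Z_a)$ are independent and have constant sum $n(n+1)/2$. Their variances sum to zero, so the permutation is almost everywhere constant.

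Finally, on almost every line parallel to the $a$-th axis, outside a null subset of the line, $g$ is injective and only its coordinate $\pi(a)$ varies. Hence $h_a$ is injective outside a null set. ∎

**Lemma 2.** *If $d\ge N^2$, then $p^\theta$ satisfies (R1) and (R2) for almost every $\theta$.*

*Proof.* We use a standard transversality count, with polynomial perturbations as in Sauer et al. (1991). Let $\mathcal M$ be a second-countable manifold. Let $\Psi:\mathbb R^{nd}\times\mathcal M\to\mathbb R^m$ be smooth, with surjective derivative in $\theta$ everywhere. If $R\subset\mathbb R^m$ is a submanifold of codimension greater than $\dim\mathcal M$, then $\Psi^{-1}(R)$ is a manifold of dimension less than $nd$. Its projection to $\mathbb R^{nd}$ is null. So for almost every $\theta$, the map $\Psi(\theta,\cdot)$ avoids $R$.

The perturbation only translates the curves $\gamma_i$. It leaves $\Delta_S$, $\lambda_i$ and the set of $S$-grids unchanged.

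For (R1), fix one of the finitely many $S$. The arrays $(x_j+y_l)$ form a linear space of dimension $(2N-1)n$. The $S$-grids form an open subset of its preimage under a local diffeomorphism, and hence a manifold $\mathcal M$ of that dimension. Up to a positive scalar, the matrix in (R1) for $p^\theta$ is
$$\Psi_{jl}=\sigma_S(z^{jl})\exp\Big\{-\sum_i\theta_i(\tanh z_i^{jl})\Big\}.$$
For some $i$ the $N^2$ nodes $\tanh z_i^{jl}$ are distinct, so Lagrange interpolation makes the derivative in $\theta$ surjective. The matrices of rank $r\le2$ form a submanifold of codimension
$$(N-r)^2\ge4n^2+8n+4>4n^2+7n=\dim\mathcal M.$$
Thus (R1) holds for almost every $\theta$.

For (R2), let $\mathcal M$ be the two-dimensional manifold of distinct pairs $(i,s),(i',s')$ in its domain, and put $\Psi=I_i^\theta(s)-I_{i'}^\theta(s')\in\mathbb R^3$. We have $\ell_i^\theta=\ell_i+\theta_i\circ\tanh+\text{const}$.

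Since $d\ge14$, Hermite interpolation lets us prescribe the derivatives of $\theta_i\circ\tanh$ at $s$ through order six, while those of $\theta_{i'}\circ\tanh$ vanish at $s'$. The operator $D_i^r$ has order $r$ and nonzero leading coefficient. Hence the derivative of $\Psi$ in $\theta$ is surjective. The set $R=\{0\}$ has codimension $3>2$, so (R2) holds for almost every $\theta$. ∎

### B.4 Proof of Theorem 4

In each case we construct a Borel bijection $g$ that preserves $P_0$ and $\Phi$, equals the identity outside a bounded set, and differs from the identity on a set of positive measure.

Such a map preserves every $P_u=e^{\Phi_u}P_0$, so it is a relabeling. Suppose it were component-wise. On the region where a coordinate $z_b$ with $b\ne a$ is large, we would have $z_{\pi(a)}=h_a(z_a)$ almost everywhere. This forces $\pi(a)=a$ and $h_a=\mathrm{id}$ almost everywhere for every $a$, a contradiction.

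Choose a point of the open set at which the rank takes its largest value $r<n$. The constant rank theorem gives coordinates $(y,w)\in\mathbb R^r\times\mathbb R^{n-r}$, centered there, in which $\Phi$ depends only on $y$. Let $\rho$ be the density of $P_0$ in these coordinates. Replacing $w_1$ by $\int_0^{w_1}\rho(y,s,w_2,\dots)\,ds$ makes that density equal to one.

Let $g$ send $w_1$ to $-w_1$ inside a small ball centered at the origin, and fix all other points. This proves the first assertion.

In case i, $n-r\ge2$. Instead of reflecting, rotate $(w_1,w_2)$ through an angle that is a smooth function of $|y|^2+|w|^2$, equal to $1$ near the center and $0$ near the boundary of the ball. This is a volume-preserving diffeomorphism that fixes $y$.

In case ii, choose an open ball $O$ containing the compact level set $\Phi^{-1}(y_0)$. Choose a smooth function $\chi$ with $\chi(y_0)=1$ that vanishes near the compact set $\Phi(\partial O)$. The form
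$$\omega=\mathbf 1_O\,\chi(\Phi)\,d\Phi_1\wedge\dots\wedge d\Phi_{n-1}$$
is smooth, closed and compactly supported. Let $Y$ be the vector field whose contraction with $p_0\,dz_1\wedge\dots\wedge dz_n$ is $\omega$. Its flow preserves $P_0$ because $d\omega=0$, and preserves $\Phi$ because $d\Phi_u\wedge\omega=0$. Since $Y\ne0$ on the level set, the flow for a small positive time is the required map. ∎

### B.5 Proof of Corollary 1

The first assertion combines Theorems 2 and 3.

For the second, $k<n$, so Appendix B.4 provides a bijection $g$ that preserves $\Phi$ and every $P_u$ and is not component-wise. Set $\hat p=p$, and give $X$ at $\hat z$ its true conditional law at $g(\hat z)$. The two models are isomorphic through $g$. Assumptions 1–3 transfer to the competitor, and Assumption 4 holds by Theorem 2.

Any isomorphism must match the conditional laws of $W$. By Assumption 3 it equals $g$ almost everywhere, so none is component-wise. ∎

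### B.6 Proof of Theorem 5

By continuity, (3) holds everywhere. Fix $\hat z$ with $g(\hat z)$ in the given dense set, and write $J=J_g(\hat z)$. Differentiating twice gives
$$\sum_i\gamma_i''\,J_{ia}J_{ib}+\sum_i\gamma_i'\,\partial_a\partial_bg_i=\delta_{ab}\,\hat\gamma_a''.$$

Let $w_i$ and $\hat w_a$ be the classes of $\gamma_i''$ and $\hat\gamma_a''$ modulo $\operatorname{span}(\gamma_1',\dots,\gamma_n')$. By hypothesis, any two of the $w_i$ are linearly independent. The identity becomes $\sum_iw_iJ_{ia}J_{ib}=\delta_{ab}\hat w_a$. Multiplying by $(J^{-1})_{bj}$ and summing over $b$ gives
$$w_j\,J_{ja}=\hat w_a\,(J^{-1})_{aj}.$$

If column $a$ of $J$ had two nonzero entries, two of the $w_j$ would be multiples of $\hat w_a$, which is impossible. So $J$ has exactly one nonzero entry in each row and column.

This holds on a dense set of $\hat z$, and hence everywhere by continuity and invertibility of $J_g$. The positions of the nonzero entries are locally constant, and therefore constant on $\mathbb R^n$. Each coordinate of $g$ is thus a strictly monotone function of a single coordinate of $\hat z$. ∎
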